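# Arbitrary Replica Symmetry Breaking under the Nishimori conditions in partially observed epidemics on designed sparse graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayes-optimal inference with an i.i.d. prior and local observations is widely expected to be replica symmetric, up to global symmetries. We prove that this fails for the Susceptible-Infectious (SI) model on suitably designed contact graphs, when transmission is stochastic and a subset of the nodes is tested at a time $T\ge2$. Up to an affine change of scale, *every* limiting overlap array of an Ising spin glass, including Parisi's, is a limiting overlap array of the posterior on the seeds. One sequence of graphs works throughout any given compact set of seed and transmission probabilities in $(0,1)^2$, and its maximum degree can grow arbitrarily slowly. With bounded degrees, the same holds to any prescribed accuracy. We also solve a second model, a deterministic exchange dynamics on random time-dependent networks, observed through a full snapshot. Its posterior breaks replica symmetry exactly on an explicit interval of seed probabilities, with $T$ ultrametric levels. For a long ring of communities we determine the overlap law, which becomes continuous as $T\to\infty$.

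## I. Introduction

A posterior distribution over many variables is a disordered Gibbs measure, with the data as disorder. The Nishimori conditions hold when the prior and the likelihood used for inference are those that generated the data. The ground truth is then distributed like one more sample from the posterior. This has long been expected to forbid static replica symmetry breaking (RSB): apart from global symmetries, the overlap between two posterior samples should concentrate [2]. The general theorems in this direction [3,4] concern a perturbed problem, in which some side information on the signal is added. They leave open what the unperturbed posterior can look like.

Epidemic inference has put the expectation in doubt. Belief Propagation fails to converge for the SI model in a window of seed probabilities [5,6]. Braunstein, Budzynski, Mariani and Ricci-Tersenghi [1] found a numerical instability of the replica symmetric (RS) cavity solution there, and interpreted it as RSB. Their work raises two questions. Can a local dynamics started from independent seeds really produce RSB under the Nishimori conditions? If it can, what kind of RSB?

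The other known departures from the usual picture do not answer these questions. Nishimori [7] transfers the overlap distribution of the Edwards-Anderson model to the Nishimori line, using a disorder distribution that contains the spin glass partition function. Dell'Abate and Budzynski [8] find RSB by the cavity method when the prior is itself glassy. Coja-Oghlan, Cooley, Kang, Lee and Ravelomanana [9] prove that the overlap of a sparse linear system fluctuates from sample to sample, but it still concentrates within each sample.

We answer both questions. In the SI model with stochastic transmission and partial observations, **every overlap structure of a spin glass occurs** on suitable sparse graphs, up to an affine rescaling (Theorem 1). The seeds are i.i.d., all edges have the same transmission rate, and no parameter is tuned.

Those graphs are built for the purpose, so we also show that RSB can arise spontaneously on random graphs, for a different local dynamics (Theorems 2 and 3). This second model has the phase diagram proposed in [1]: an RSB interval between two RS phases, with continuous transitions at a linear instability.

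We do not settle the particular case simulated in [1], namely deterministic SI spreading on a random regular graph with every node tested.

## II. Methods

### A. Epidemic inference on networks

*SI model.* Let $G=(V,E)$ be a graph with $N$ nodes. Each node is a seed ($x_v=1$) independently with probability $\gamma$. Each directed edge has an independent delay $s\ge1$, with law $\lambda(1-\lambda)^{s-1}$. The infection time $t_v$ is the least total delay of a path from a seed to $v$. A fixed set $U\subset V$ is tested at time $T$, and the data are
$$o_u=\mathbb I[t_u\le T],\qquad u\in U .$$
The graph, $U$, $\gamma$ and $\lambda$ are known, so the Nishimori conditions hold.

*Overlaps.* Replicas $x^1,x^2,\dots$ are independent samples from the posterior on the seeds, for the same data. With $S_v=2x_v-1$, their overlaps are
$$R_{ab}=\frac1N\sum_v S^a_vS^b_v .$$
We write $\langle\cdot\rangle$ for the posterior average. The symbols $\mathbb E$ and $\mathbb P$ refer to both the data and the replicas. Replica symmetry requires $\mathbb E\langle(R_{12}-\langle R_{12}\rangle)^2\rangle\to0$. Throughout the paper,
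$$p=2\gamma(1-\gamma).$$

*Spin glass arrays.* Let $\mu$ be any random probability measure on $\{\pm1\}^k$. Draw $\tau^1,\tau^2,\dots$ independently from $\mu$ and put $\rho_{ab}=k^{-1}\sum_j\tau^a_j\tau^b_j$. A *spin glass array* is any limit of such arrays $(\rho_{ab})_{a<b}$ in finite-dimensional distributions.

Examples are the subsequential limits of the Sherrington-Kirkpatrick model at any temperature and field, and the Ruelle cascades that describe generic mixed $p$-spin models [10]. The class also contains non-ultrametric arrays.

### B. Exchange dynamics on random networks

There are $g\ge1$ communities, indexed by $\mathbb Z/g\mathbb Z$. Each has $n$ households of two individuals. At time $0$ every individual is infected independently with probability $\gamma$.

At each step, a household in community $j$ draws $K\ge2$ contacts independently and uniformly among the households of community $j-1$. It also draws a uniformly random rule $f:\{0,1\}^K\to\{0,1\}$, which it evaluates on the states of the first members of its contacts. If the result is $1$, its own two members exchange states. All households update in parallel. For $g=1$ the contact network is a plain random directed graph.

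Contacts and rules are redrawn independently at each step and are known. The data are the states of all individuals at time $T$. Replicas are now histories, and $R_{ab}$ is the average of $S^aS^b$ over all individuals and all times $0,\dots,T-1$.

For $0\le\delta<p/2$ define
$$\varphi_\delta(d)=\frac p2-\Big(\frac p2-\delta\Big)(1-d)^K,\tag{1}$$
and let $\delta^+$ be its largest fixed point in $[0,1]$. Set
$$d_0=0,\qquad d_{s+1}=d_s^+,\qquad q_s=1-\frac2T(d_1+\dots+d_s).\tag{2}$$

The map $\varphi_\delta$ is increasing and strictly concave. Its only fixed point is $\delta^+$, except that $0$ is also fixed when $\delta=0$. Since $\varphi_0'(0)=K\gamma(1-\gamma)$, all $d_s$ vanish when $K\gamma(1-\gamma)\le1$. Otherwise $d_s$ increases strictly to $p/2$, and $1=q_0>q_1>\dots>q_T$.

## III. Results

### A. Every overlap structure occurs in the SI model

**Theorem 1.** *Fix $T\ge2$ and a compact set $\Omega\subset(0,1)^2$ of values of $(\gamma,\lambda)$. There are $\Delta<\infty$ and $\beta_0>0$ such that the following holds for every spin glass array $\rho$.*

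*(a) For every $r\ge2$ and $\varepsilon>0$ there are connected graphs $G_m$ with tested sets $U_m$, sizes $N_m\to\infty$ and degrees bounded uniformly in $m$, with this property. For every $(\gamma,\lambda)\in\Omega$ and every $m$, there are numbers $\alpha_m\in[0,1]$, $\beta_m\in[\beta_0,1]$ and a coupling such that*
$$\mathbb E\max_{a<b\le r}\big|R_{ab}-\alpha_m-\beta_m\rho_{ab}\big|\le\varepsilon .\tag{3}$$

*(b) Let $\omega(N)\to\infty$ arbitrarily slowly. There is one sequence $(G_m,U_m)$ for which the left side of (3) tends to $0$ for every $r$, uniformly on $\Omega$. At most $\omega(N_m)$ nodes of $G_m$ have degree above $\Delta$, and none has degree above $\omega(N_m)$.*

The degree bound in (a) depends on $\rho,r,\varepsilon,T,\Omega$. The numbers $\alpha_m,\beta_m$ depend on $(\gamma,\lambda)$, while the graphs do not.

Every limit of posterior overlap arrays is a spin glass array by definition. Thus (b) determines the possible limits up to affine rescaling. In particular, Parisi's ultrametric hierarchy, with its random weights, occurs under the Nishimori conditions on an open set of parameters. So do violations of ultrametricity.

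**Corollary.** *For $T\ge2$ and compact $\Omega\subset(0,1)^2$, there is a sequence of bounded-degree graphs with tested sets such that, for all $(\gamma,\lambda)\in\Omega$,*
$$\liminf\mathbb E\langle(R_{12}-\langle R_{12}\rangle)^2\rangle>0,\qquad\liminf\operatorname{Var}\langle R_{12}\rangle>0 .$$

*Proof.* Both quantities are polynomials in moments of the overlaps of four replicas. Choose $\rho$ for which both are positive, and apply (a) with $r=4$ and $\varepsilon$ small. ∎

Theorem 1 is proved in Appendix A. Its starting point is that two seeds behind a common unreliable edge do not act independently on a test. We use this interaction twice.

First, it lets us build large blocks that order in one of two mirror states, as in synchronization on an expander [11]. Second, it lets a finite set of tests reveal any prescribed function of finitely many seeds, and almost nothing else about them. The masks used for this are in the spirit of randomized encodings and conditional disclosure in cryptography [12]. A small core of such tests gives the orientations of the blocks any desired posterior law, up to a gauge transformation as in [7].

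### B. An RSB phase on random graphs

**Theorem 2.** *In the exchange dynamics, fix $K\ge2$, $g\ge1$, $T\ge1$ and $\gamma\in(0,1)$, and let $n\to\infty$.*

*(a) If $K\gamma(1-\gamma)\le1$, then $R_{12}\to1$ in probability.*

*(b) If $K\gamma(1-\gamma)>1$, there is $c>0$ such that, for every $\varepsilon>0$,*
$$\mathbb P\big(\min_{0\le s\le T}|R_{12}-q_s|\le\varepsilon\big)\to1,\qquad\mathbb P\big(R_{13}\ge\min(R_{12},R_{23})-\varepsilon\big)\to1,$$
$$\liminf\mathbb P\big(|R_{12}-q_s|\le\varepsilon,\ R_{34}=1\big)\ge c\qquad(s=0,\dots,T).\tag{4}$$

The four replicas in (4) share the same data, so the overlap fluctuates within a single posterior. For $K\ge5$, replica symmetry is therefore broken exactly when
$$\frac{1-\sqrt{1-4/K}}2<\gamma<\frac{1+\sqrt{1-4/K}}2 .$$
All $q_s$ tend to $1$ at both ends of this interval.

To describe the weights, take a Galton-Watson tree with Poisson(1) offspring, cut at depth $T$. Bias its law by the number of vertices at depth $T$, which we call leaves. Sample leaves independently and uniformly. Put $R^{\rm tree}_{ab}=q_s$ when the last common ancestor of leaves $a$ and $b$ lies $s$ generations above them.

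**Theorem 3.** *In the exchange dynamics, assume $K\gamma(1-\gamma)>1$.*

*(a) For fixed $T$ and every continuous function $h$ of finitely many overlaps,*
$$\lim_{g\to\infty}\limsup_{n\to\infty}\big|\mathbb Eh(R)-\mathbb Eh(R^{\rm tree})\big|=0 .$$

*(b) As $T\to\infty$, for $0<u<1$,*
$$\mathbb P\big(R^{\rm tree}_{12}\ge1-pu\big)\to\frac{2u\,(1-u+u\ln u)}{(1-u)^2}.\tag{5}$$
*The limiting overlap has a positive density on $(1-p,1)$.*

This is $T$-step RSB, which becomes full RSB when $n$, $g$ and $T$ tend to infinity in that order. The proofs are in Appendix B.

The rules are those of Kauffman networks, and $\varphi_0$ is a Derrida-Pomeau map [13]. Inverting one step amounts to finding the fixed points of such a network. Marcus, Turner, Bunin and Derrida [14] computed the second moment of the number of fixed points and split it into near and far pairs. We use the same distinction. Here we need all joint moments for several correlated targets, in order to iterate in time. For a uniformly random map, which has no locality, the Poisson tree of preimages is classical [15].

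## IV. Discussion and Perspectives

Independent seeds, local observations and the Nishimori conditions together do not restrict the form of the overlap array. The perturbation in [3,4] therefore cannot be removed in general, even in the SI model. There is no contradiction with those theorems, because a small amount of side information can select one pure state.

Correlated disorder was suggested in [1] as the origin of RSB. Theorem 1 does use correlations between tests. In the exchange dynamics, however, the snapshot taken alone is i.i.d., and only its joint law with the contacts and rules is not a product. The mechanism there is an exact balance: at every $\gamma$, a configuration has one preimage on average.

We leave open whether Parisi's array can be reached exactly with uniformly bounded degrees. Our SI graphs also contain short cycles and untested nodes, and the construction needs $\lambda<1$. It therefore does not identify the instability measured in [1].

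## Appendix A: Proof of Theorem 1

All choices below are uniform on $\Omega$. Closeness of laws is measured in total variation.

### 1. Probes

Our graphs consist of untested, pairwise non-adjacent *terminals*, and of disjoint *probes* attached to them. A probe is specified by an integer $\ell\ge0$ and a list $A_1,\dots,A_m$ of sets of terminals. It has one tested node $u$ and $m$ arms. Arm $j$ is a path of $T-1$ edges from $u$ to a relay node. The relay is joined to the terminals in $A_j$ and to $\ell$ new leaves.

Write $n_A$ for the number of seeds in $A$.

**Lemma A1.** *Given the states $x$ of the terminals, the test results are independent, and*
$$\mathbb P(o_u=0\mid x)=(1-\gamma)\prod_jw_\ell(n_{A_j}),\qquad w_\ell(n)=c_0+c_1(1-\gamma\lambda)^\ell(1-\lambda)^n .$$
*Here $c_0$ and $c_1$ are positive continuous functions on $(0,1)^2$.*

*Proof.* A simple path of at most $T$ edges that ends at $u$ stays in one arm, except that it may start at a terminal or a leaf adjacent to the relay. Given $x$, different arms therefore use disjoint random variables.

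In one arm, let $\mathcal E$ be the event that no seed among its $T-1$ nodes other than $u$ reaches $u$ by time $T$. Let $\mathcal F$ be the event that all $T-1$ delays towards $u$ equal $1$. A terminal or a leaf reaches $u$ in time exactly when it is a seed, its delay to the relay is $1$, and $\mathcal F$ holds. This gives the formula, with
$$c_1=\mathbb P(\mathcal E\cap\mathcal F)=((1-\gamma)\lambda)^{T-1},\qquad c_0=\mathbb P(\mathcal E\setminus\mathcal F)\ge(1-\gamma)^{T-1}(1-\lambda^{T-1}).\qquad∎$$

**Lemma A2.** *Let $H$ be a finite set of terminals. Let $P_1,\dots,P_m$ be homogeneous multilinear integer polynomials in their states, of positive degrees, and put $\Psi=(n_H,P_1,\dots,P_m)$. For every $\varepsilon>0$ there is a finite family of probes with two properties. The conditional law of its results depends on $x$ only through $\Psi$, and $\Psi$ can be recovered from the results with error probability at most $\varepsilon$.*

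*Proof.* Let $\kappa_d$ be the $d$-th forward difference of $\ln w_\ell$ at $0$. Newton's formula and Möbius inversion give
$$\kappa_{|B|}\prod_{v\in B}x_v=\sum_{A\subset B}(-1)^{|B\setminus A|}\ln w_\ell(n_A).$$
If $P$ is homogeneous of degree $d$, then $\kappa_dP$ is thus an integer combination of the functions $\ln w_\ell(n_A)$, $A\subset H$. Add the same large integer to all the coefficients. This makes them positive and changes the sum by a function of $n_H$. Using them as multiplicities of arms, we obtain a probe with
$$\ln\mathbb P(o_u=0\mid x)=\kappa_dP(x)+\text{a function of }n_H .$$
Moreover, uniformly on $\Omega$,
$$\kappa_d=\frac{c_1}{c_0}(1-\gamma\lambda)^\ell(-\lambda)^d+O\big((1-\gamma\lambda)^{2\ell}\big).$$
So $\kappa_d\ne0$ on $\Omega$ when $\ell$ is large.

Take one such probe for each $P_i$. Add the probe with arms $\{v\}$, $v\in H$, whose probability of a negative result is strictly decreasing in $n_H$. Distinct values of $\Psi$ now give distinct vectors of probabilities, uniformly separated on $\Omega$ by compactness. Repeat each probe sufficiently many times. ∎

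### 2. Tests can simulate any channel

We use an elementary fact. If two joint laws of a hidden variable and data are $\varepsilon$-close, their posteriors are $2\varepsilon$-close on average. Hence
$$\text{the averaged laws of $r$ replicas are $(2r+1)\varepsilon$-close.}\tag{A1}$$

**Lemma A3.** *Let $x\in\{0,1\}^d$ be the states of $d$ terminals. Let $\Phi$ be the output of a fixed channel from $\{0,1\}^d$ to a finite set. Given $r$ and $\varepsilon$, one can add finitely many terminals and probes, with results $D$, so that the following holds on $\Omega$. Let $(X,Y)$ be any finite-valued variables generated from $x$ using independent randomness. Then the averaged law of $r$ replicas of $X$ given $(D,Y)$ is $\varepsilon$-close to that of $r$ replicas given $(\Phi,Y)$.*

*Proof.* The parities of large disjoint groups of new terminals are nearly fair independent coins. Include these terminals in $x$. By (A1) we may then assume that $\Phi=f(x)$ is deterministic and integer-valued. Write $f=\sum_Bc_B\prod_{v\in B}x_v$, with integers $c_B$.

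For each $j\le M$, add terminals with states $h_{j,i}$ and $z_{j,l,i}$, where $i\le d$ and $l\le L$. Define
$$f_j=\sum_Bc_B\prod_{v\in B}x_v\prod_{i\le d-|B|}h_{j,i},\qquad e_j=\prod_{i\le d}h_{j,i},\qquad m_j=\sum_{l\le L}\prod_{i\le d}z_{j,l,i}.$$
Add also $L'$ dummy terminals, and let $H$ be the set of all the terminals involved. Apply Lemma A2 to the polynomials
$$h_{j,i},\qquad f_j+m_j,\qquad e_jm_j .$$
They are multilinear and homogeneous, of degrees $1$, $d$ and $2d$.

If $e_j=1$, then $f_j=f(x)$, and the last two polynomials are equivalent to the pair $(m_j,f(x))$. Some $e_j$ equals $1$ with probability $1-(1-\gamma^d)^M$.

If $e_j=0$, they give only $f_j+m_j$. This is a $\mathrm{Bin}(L,\gamma^d)$ variable shifted by at most $\sum_B|c_B|$. Likewise, $n_H$ is a $\mathrm{Bin}(L',\gamma)$ variable shifted by an amount bounded independently of $L'$. A bounded shift changes these binomial laws by $o(1)$ as the number of trials grows.

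Fix $\varepsilon'>0$. Choose $M$, then $L$, then $L'$, then the accuracy in Lemma A2. We obtain:

- an estimator $\hat f(D)$ that equals $f(x)$ with probability at least $1-\varepsilon'$;
- a variable $D'$, depending on $x$ only through $f(x)$, such that $(x,D)$ and $(x,D')$ are $\varepsilon'$-close.

The model with data $(D,\hat f(D),Y)$ is therefore $2\varepsilon'$-close to the model with data $(D',f(x),Y)$. In the latter, $D'$ does not affect the posterior of $X$. Apply (A1). ∎

### 3. An ordered block

For every prime $k_0\equiv1\pmod4$, there are arbitrarily large connected Cayley graphs of degree $k_0+1$ whose second largest adjacency eigenvalue is at most $2\sqrt{k_0}$ [16]. Let $\Gamma$ be such a graph, with vertices $1,\dots,n$.

The block $\mathcal B$ has two terminals $i^+,i^-$ for each vertex $i$ of $\Gamma$. Its probes have $\ell=0$:

- for each vertex $i$, there are $L_0$ probes with arms $\{i^+\}$ and $\{i^-\}$;
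- for each edge $ij$, there are $L_0$ probes with arms $\{i^+,j^+\}$ and $\{i^-,j^-\}$.

Let $Y$ be the test results of the block. Put $\xi_i=x_{i^+}-x_{i^-}$ and $C_{ij}=\mathbb E[\xi_i\xi_j\mid Y]$.

**Lemma A4.** *One can choose $k_0$ and $L_0$, depending only on $T$ and $\Omega$, so that $\sum_i\mathbb EC_{1i}^2\ge np^2/2$.*

*Proof.* The vertex probes distinguish the three values of $x_{i^+}+x_{i^-}$, and so detect whether $\xi_i=0$. If $\xi_i\xi_j=1$, an edge probe is negative with probability $(1-\gamma)w_0(2)w_0(0)$. If $\xi_i\xi_j=-1$, this probability is $(1-\gamma)w_0(1)^2$. The two differ, because
$$w_0(2)w_0(0)-w_0(1)^2=c_0c_1\lambda^2>0 .$$
Given $\eta>0$, we can thus choose $L_0$ so that, on each edge, $\xi_i\xi_j$ is recoverable from $Y$ with error probability at most $\eta$.

Let $\xi'$ be a posterior sample given $Y$, and set $\zeta_i=\xi_i\xi'_i$. The pairs $(\xi,Y)$ and $(\xi',Y)$ have the same law. On an edge, therefore, $\xi_i\xi_j=\xi'_i\xi'_j$ with probability at least $1-2\eta$. This gives $\mathbb E\zeta_i\zeta_j\ge p^2-4\eta$.

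By the eigenvalue bound, the average of $\zeta_i\zeta_j$ over edges is at most $(n^{-1}\sum_i\zeta_i)^2+2/\sqrt{k_0}$. Hence
$$\frac1{n^2}\sum_{i,j}\mathbb EC_{ij}^2=\mathbb E\Big(\frac1n\sum_i\zeta_i\Big)^2\ge p^2-4\eta-\frac2{\sqrt{k_0}}\ge\frac{p^2}2$$
for suitable $\eta$ and $k_0$. Vertex transitivity finishes the proof. ∎

The maximum degree $\Delta$ of $\mathcal B$ and the ratio $|\mathcal B|/n$ now depend only on $T$ and $\Omega$.

Let $\theta$ exchange $i^+$ with $i^-$ for all $i$, and exchange the two arms of every probe. This is an automorphism of $\mathcal B$ that fixes all tested nodes. Define the *orientation* $\sigma$ to be $\xi_1$ if $\xi_1\ne0$, and an independent fair sign otherwise.

Split the spin vector $S\in\{\pm1\}^{\mathcal B}$ into its $\theta$-even and $\theta$-odd parts, and write
$$S=S_{\rm e}+\sigma S_{\rm o}.$$
Applying $\theta$ to the seeds and delays, and reversing $\sigma$, preserves the law of the model and fixes $(S_{\rm e},S_{\rm o},Y)$. Thus $\sigma$ is a fair sign independent of this triple.

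Define
$$\alpha=\frac{\mathbb E\|\mathbb E[S_{\rm e}\mid Y]\|^2}{|\mathcal B|},\qquad\beta=\frac{\mathbb E\|\mathbb E[S_{\rm o}\mid Y]\|^2}{|\mathcal B|}.$$
Both lie in $[0,1]$. We have $S_{\rm o}(i^\pm)=\pm\sigma\xi_i$ and $\mathbb E[\sigma\xi_i\mid Y]=C_{1i}$. Lemma A4 gives
$$\beta\ge np^2/|\mathcal B|\ge\beta_0>0 .$$

### 4. Assembly

Fix $r$ and $\varepsilon$. At an arbitrarily small cost in (3), we may assume that $\rho$ comes from a single random measure $\mu$ on $\{\pm1\}^k$. Rounding its weights, we may assume that $\mu$ takes finitely many values. Repeating every coordinate equally often leaves $\rho$ unchanged, so $k$ can be as large as we wish.

Take $k$ disjoint blocks, with orientations $\sigma_j$ and results $Y_j$. Consider the following channel, whose input consists of the terminals $1^\pm$ of the blocks. It forms the orientations, tossing the required coins. It draws $\mu$ and $\tau\sim\mu$ independently of the input. Its output is
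$$\Phi=(\mu,y),\qquad y_j=\sigma_j\tau_j .$$

Suppose first that the data are $(\Phi,Y_1,\dots,Y_k)$. Since $\sigma$ is uniform, $y$ is independent of $(\mu,\tau)$. Under the posterior, therefore, $\sigma=y\tau$ with $\tau\sim\mu$. The pairs $(S_{{\rm e},j},S_{{\rm o},j})$ are independent of $\sigma$ and of each other, and have their conditional laws given $Y_j$.

Even and odd vectors are orthogonal. So the overlap of replicas $a\ne b$ on the union of the blocks is
$$\frac1k\sum_{j=1}^k\left(\frac{S^a_{{\rm e},j}\cdot S^b_{{\rm e},j}}{|\mathcal B|}+\tau^a_j\tau^b_j\,\frac{S^a_{{\rm o},j}\cdot S^b_{{\rm o},j}}{|\mathcal B|}\right).$$
Given the $\tau$'s, the summands are independent, lie in $[-1,1]$, and have means $\alpha+\beta\tau^a_j\tau^b_j$. This overlap is thus within $k^{-1/2}$ of $\alpha+\beta\rho_{ab}$ in $L^2$. Choose $k$ with $r^2k^{-1/2}\le\varepsilon/4$.

Now replace $\Phi$ by the terminals and probes of Lemma A3, which we call the core. In that lemma, $X$ is the set of seed states in the blocks and $Y=(Y_j)_j$. The required independence follows from the proof of Lemma A1. The law of $r$ replicas on the blocks changes by as little as we wish. The graph is connected, through the probe that measures $n_H$.

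The core does not depend on $n$. Letting $n\to\infty$ thus keeps the degrees bounded and makes the contribution of the core to $R_{ab}$ vanish. This proves (a).

Only nodes of the core and the $2k$ input terminals can have degree above $\Delta$. For (b), apply (a) with $r=m$ and $\varepsilon=1/m$. Then take $n$ so large that $\omega(N_m)$ exceeds both the number of these nodes and the maximum degree. ∎

## Appendix B: Proofs of Theorems 2 and 3

### 1. Counting preimages

Call a household *active* if its members are in different states. The set of active households and the states of the others are conserved and observed, so we condition on them. We may assume that the number $n_j$ of active households in community $j$ satisfies $|n_j/n-p|\le n^{-1/4}$. Put $M=\sum_jn_j$.

The first members of the active households form a configuration $\sigma\in\mathbb F_2^M$, which is initially uniform. One step is the random map
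$$F(\sigma)_i=\sigma_i+f_i(\sigma),$$
where $f_i(\sigma)$ is the output of the rule of household $i$.

Let $\mathbb P_0$ be the law under which the snapshot $y$ is uniform and independent of the maps $F_1,\dots,F_T$. Let $Z$ be the number of histories that end in $y$. Then
$$\text{the data have law }Z\cdot\mathbb P_0,\text{ and the posterior is uniform on these $Z$ histories.}\tag{B1}$$

Fix targets $y^1,\dots,y^r$, possibly repeated. A *solution* is a tuple $\boldsymbol\sigma$ with $F(\sigma^a)=y^a$ for all $a$. Each active household carries a vector $\boldsymbol\sigma_i\in\mathbb F_2^r$, and we write $[\boldsymbol\sigma_i]$ for its class modulo $(1,\dots,1)$. The *type* $\nu_j$ is the empirical law of these classes in community $j$. Let $\pi_j$ be the corresponding type of the targets. We identify laws on classes with *symmetric* laws on $\mathbb F_2^r$, that is, laws invariant under adding $(1,\dots,1)$.

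The joint law of a random rule on $r$ input strings depends only on which strings are equal. For $i$ in community $j$, the vector $(f_i(\sigma^a))_a$ therefore has a symmetric law $\Lambda(\nu_{j-1})$. This law is polynomial in $\nu_{j-1}$ and in $n_{j-1}/n$; we suppress the second argument.

Put $e_i=[\boldsymbol\sigma_i+\boldsymbol y_i]$. A given tuple is a solution with probability $2^{-M}\prod_j\prod_i\Lambda(\nu_{j-1})(e_i)$, where $i$ runs over the active households of community $j$. Each family of classes has $2^M$ lifts. Hence
$$\mathbb E\,\#\{\text{solutions with types }(\nu_j)\}=\prod_jP_j(\nu_{j-1},\nu_j).\tag{B2}$$
Here $P_j(\nu,\cdot)$ is the law of the empirical distribution of $[\boldsymbol y_i]+e_i$ in community $j$, when the $e_i$ are i.i.d. with law $\Lambda(\nu)$. Its mean is the convolution
$$\Phi_j(\nu)=\pi_j*\Lambda(\nu).$$

Call a tuple *typical* if two conditions hold for each $j$, within $n^{-1/4}$ in total variation: $\nu_j$ equals $\Phi_j(\nu_{j-1})$, and the empirical law of the $e_i$ equals $\Lambda(\nu_{j-1})$. Subtuples of typical tuples are typical. There are polynomially many types. The computation of (B2) and Hoeffding's inequality thus give, uniformly in the targets,
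$$\mathbb E\,\#\{\text{solutions}\}\le n^{O(1)},\qquad\mathbb E\,\#\{\text{atypical solutions}\}\le e^{-c\sqrt n}\tag{B3}$$
for large $n$.

The *distance* between two configurations in a community is their number of disagreements there, divided by $n$. A sequence of target tuples is *admissible* if, for each pair $a,b$, the distances in all communities converge to the same $\delta_{ab}\in[0,p/2)$.

Two configurations at distance $d$ in community $j-1$ give different outputs $f_i$ with probability
$$\psi(d)=\tfrac12\big(1-(1-d)^K\big).$$
For admissible targets, the distances $D_j$ of a pair in a typical tuple therefore satisfy
$$D_j=\delta_{ab}+(p-2\delta_{ab})\psi(D_{j-1})+o(1)=\varphi_{\delta_{ab}}(D_{j-1})+o(1).$$
The periodic orbits of an increasing map are fixed points. Uniformly over typical tuples, it follows that
$$\text{either all }D_j=\delta_{ab}^++o(1),\qquad\text{or }\delta_{ab}=0\text{ and all }D_j=o(1).\tag{B4}$$

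In the next two subsections we assume $Kp/2>1$. Fix $\eta\in(0,d_1/2)$ and $c'>1$ such that $p\psi(d)/d$ is bounded below on $(0,\eta]$ by a constant larger than $c'$.

A pair is *near* if all its distances are at most $\eta$, and *far* otherwise. A typical tuple whose pairs are all far is *separated*. Let $W$ be the number of separated solutions. The lemmas below hold for every admissible sequence, so they hold uniformly over targets whose distances converge uniformly.

### 2. Separated solutions

**Lemma B1.** *There are constants $0<c_r\le C_r$, and numbers $\varepsilon_r(g)\to0$ as $g\to\infty$, with the following property. For any admissible sequence of $r$ targets, all limit points of $\mathbb EW$ lie in $[c_r,C_r]$ and within $\varepsilon_r(g)$ of $1$.*

*Proof.* For $r=1$ we have $\mathbb EW=1$. For $r\ge2$, pass to a subsequence along which the $\pi_j$ converge. Until Step 4, $\Phi_j$ denotes the limiting map.

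For a symmetric law $\nu$, let $d_{ab}(\nu)$ be $p$ times the probability that coordinates $a$ and $b$ differ. Let $\mathcal S$ be the set of laws with all $d_{ab}\ge d_1$. It is compact and convex, and contains the uniform law. It is invariant under $\nu\mapsto\pi*\Lambda(\nu)$ for every $\pi$, because the right side of (1) is nondecreasing in $\delta$.

*Step 1: full support.* Since $K\ge2$, the support of $\Lambda(\nu)$ contains every coordinatewise Boolean function of two vectors in the support of $\nu$. It is thus strictly larger than the support of $\nu$, unless the latter is a Boolean algebra of subsets of $\{1,\dots,r\}$. For $\nu\in\mathcal S$, such an algebra separates points, so it is all of $\mathbb F_2^r$.

Convolution does not reduce the size of a support. Any $2^r$ successive maps therefore send $\mathcal S$ to laws of full support. By compactness in $\nu$ and the $\pi$'s, the images lie in the convex set $\mathcal P$ of symmetric laws whose atoms are all at least some $\epsilon(r,K,\gamma)>0$.

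*Step 2: contraction.* We show that a composition of $\ell$ maps has derivative of norm at most $\epsilon_\ell$ on $\mathcal P$, where $\epsilon_\ell\to0$ uniformly in the $\pi$'s.

Represent the composition by a random tree of depth $\ell$ with an active root. Each active vertex above depth $\ell$ has a random rule, a shift drawn from the appropriate $\pi$, and $K$ inputs, each active with probability $p$. Inactive inputs are constants. The active leaves carry independent vectors $\omega_i\sim\nu$. In $\pm1$ notation, the root then carries $(B^a(\omega^a))_{a\le r}$, for random Boolean functions $B^a$. Each $B^a$ taken alone has the same law as in the tree without shifts.

Feed one $B^a$ with two uniform inputs of coordinatewise correlation $z$. At each level, the correlation is transformed by $z\mapsto(1-p/2+pz/2)^K$. Consequently its Fourier coefficients satisfy
$$\mathbb E\sum_I\widehat{B^a}(I)^2z^{|I|}=\mathbb Ez^{N_\ell},\tag{B5}$$
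where $N_\ell$ is a Galton-Watson process with offspring law $\mathrm{Bin}(K,p/2)$.

We now use a smoothing argument of the kind developed in [17]. Choose $z<1$ so close to $1$ that every $\nu\in\mathcal P$ is obtained from a symmetric probability $\tilde\nu$ by flipping coordinates independently with probability $(1-z)/2$. The map $\nu\mapsto\tilde\nu$ is linear. The Fourier coefficient of the root law at $A\subset\{1,\dots,r\}$ is
$$\mathbb E_{\tilde\nu}\prod_{a\in A}h^a(\omega^a),\qquad h^a(\omega)=\sum_Iz^{|I|}\widehat{B^a}(I)\prod_{i\in I}\omega_i,\qquad|h^a|\le1 .$$

Differentiate in $\tilde\nu$ along a symmetric signed measure $v$ of total mass zero. For the term from leaf $i$, write $h^a=u_i^a+w_i^a\omega_i^a$, where $|u_i^a|,|w_i^a|\le1$, and expand the product. Terms with fewer than two factors $w_i^a$ integrate to zero against $v$. Each $\omega^a$ is marginally uniform. By (B5), the derivative is therefore at most
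$$C\|v\|\sum_a\mathbb E\sum_i(w_i^a)^2=C\|v\|\,r\,\mathbb E\big[N_\ell z^{2N_\ell}\big].$$
This tends to $0$ by bounded convergence, since $N_\ell$ tends to $0$ or $\infty$ almost surely.

*Step 3: the periodic orbit.* By Brouwer's theorem there is an orbit $\nu_j^*=\Phi_j(\nu^*_{j-1})$, $j\in\mathbb Z/g\mathbb Z$, in $\mathcal S$. Every such orbit lies in $\mathcal P$ by Step 1. Iterating around the ring and using Step 2 shows that it is unique.

Let $J$ be the derivative of $\Phi_g\circ\dots\circ\Phi_1$ at $\nu_0^*$. Then $\|J^m\|\le\epsilon_{mg}$ for all $m$. The spectral radius of $J$ is thus bounded away from $1$, uniformly in $g$ and the targets, and $J\to0$ as $g\to\infty$. It remains to show that
$$\mathbb EW\to|\det(I-J)|^{-1}.\tag{B6}$$

*Step 4: summation.* By uniqueness, the types of separated tuples converge to $(\nu_j^*)$. Conversely, typical tuples with types in a small fixed neighborhood $\mathcal N$ of this orbit are separated. By (B3), $\mathbb EW$ equals the sum of (B2) over $\mathcal N$, up to $o(1)$.

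On $\mathcal N$, all atoms of $\Lambda(\nu_{j-1})$ are bounded below. So the lattice local limit theorem holds uniformly for $P_j$, with nondegenerate covariance, in dimension $k=2^{r-1}-1$. We also have
$$P_j(\nu,\nu')\le Cn^{-k/2}\exp\big(-cn\|\nu'-\Phi_j(\nu)\|^2\big),$$
where $\Phi_j$ is again the finite-$n$ mean. To see this, split the independent summands into two halves. One half must carry at least half of the deviation. Apply Hoeffding's inequality to it, and the local bound to the other half.

The map $\Theta:(\nu_j)\mapsto(\nu_j-\Phi_j(\nu_{j-1}))$ converges in $C^1$. Its limit vanishes at the orbit, with Jacobian determinant $\det(I-J)\ne0$. For small $\mathcal N$ and large $n$, it follows that $\Theta$ has a unique zero in $\mathcal N$, and $\|\Theta\|$ is at least a constant times the distance to this zero.

Rescale by $\sqrt{pn}$ around the zero. The sum becomes a dominated Riemann sum for a Gaussian probability density composed with the limiting derivative of $\Theta$. Its limit is (B6). ∎

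### 3. Near solutions

**Lemma B2.** *Let $y^1,\dots,y^r$ be admissible, and let $y^0$ be at distance $o(1)$ from $y^1$. Count the pairs $(\boldsymbol\sigma,\sigma^0)$ such that $\boldsymbol\sigma$ is a separated solution, $F(\sigma^0)=y^0$, and $\sigma^0$ is near $\sigma^1$. The upper limit of the expected count is at most $C_r'$. If $y^0=y^1$ and we require $\sigma^0\ne\sigma^1$, it is at most $C_r'e^{-\kappa g}$. The constants $C_r'$ and $\kappa>0$ do not depend on $g$.*

*Proof.* Fix a separated tuple $\boldsymbol\sigma$ and condition on its being a solution. The contacts and rules of different households remain independent.

For a set $A$ of active households in community $j-1$, let $H_j(A)$ be the set of active households in community $j$ whose output $f_i(\sigma^1)$ changes when $\sigma^1$ is flipped on $A$. Let $A_j$ and $E_j$ be the parts of community $j$ where $\sigma^0\ne\sigma^1$ and where $y^0\ne y^1$, respectively. Then $F(\sigma^0)=y^0$ means
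$$A_j=E_j\,\triangle\,H_j(A_{j-1})\quad\text{for all }j .$$
This recursion defines a Markov chain. We must sum, over $A_0$, the probability that it returns to $A_0$ after $g$ steps with all sizes at most $\eta n$.

The conditional probability of $i\in H_j(A)$ depends on $i$ only through $e_i$. Its average over $e_i\sim\Lambda(\nu_{j-1})$ is the unconditional probability $\psi(|A|/n)$. The tuple is typical, $|E_j|=o(n)$, and the atoms of $\Lambda(\nu_{j-1})$ are bounded below by the proof of Lemma B1. Each class $e$ thus occurs at least $(1-o(1))pn\,\Lambda(\nu_{j-1})(e)$ times outside $E_j$. For $|A|\le\eta n$ and large $n$, we get
$$\sum_{i\notin E_j}\mathbb P(i\in H_j(A))\ge(1-o(1))\,pn\,\psi(|A|/n)\ge c'|A| .$$

Choose $\vartheta>0$ with $\kappa:=c'(1-e^{-\vartheta})-\vartheta>0$. By independence, whenever $|A_{j-1}|\le\eta n$,
$$\mathbb E\big[e^{-\vartheta|A_j|}\mid A_{j-1}\big]\le e^{-(\vartheta+\kappa)|A_{j-1}|}.$$
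Start from $|A_0|=s$ and iterate this bound. The probability that $|A_g|=s$ and that all sizes are at most $\eta n$ is at most $e^{-\kappa s}$. If all the sets must also be nonempty, it is at most $e^{-\kappa(s+g-1)}$.

The law of $H_1(A_0)$ depends on $A_0$ only through the number of its elements in each class $[\boldsymbol\sigma_i]$. Summed over all $A_0$ with given class counts, the return probabilities therefore obey the same two bounds. There are at most $(s+1)^{2^r}$ vectors of counts with total $s$. Sum over $s$ and multiply by $\mathbb EW$.

Finally, when $y^0=y^1$, one empty $A_j$ forces all of them to be empty. The second bound then applies to every $\sigma^0\ne\sigma^1$. ∎

### 4. Proof of Theorem 2

*Possible overlaps.* Under $\mathbb P_0$, expose the maps in the order $F_T,\dots,F_1$. Each is independent of the preimages found so far. By (B3), the expected number of pairs of histories that are atypical at some step is $o(1)$. By (B1), two replicas and the data have joint weight $\mathbb P_0/Z\le\mathbb P_0$. Two replicas are thus typical at every step with probability tending to $1$.

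Apply (B4) backward in time. There is $s\in\{0,\dots,T\}$ such that the distance is $o(1)$ at times $t\ge s$, and $d_{s-t}+o(1)$ at times $t<s$. Hence $R_{12}=q_s+o(1)$. This proves (a), where all $q_s$ equal $1$, and the first claim of (b).

In case (b), the triangle inequality for distances gives $s_{13}\le\max(s_{12},s_{23})$ for three replicas. This is ultrametricity.

*Every level has positive weight.* Fix $s$. We define a law $\mathbb Q$ on the data and two marked histories. Draw $y$ uniformly and proceed backward.

- For $t=T,\dots,s+1$, the two histories coincide. Given their current value $y'$, draw $(F_t,\sigma)$ with weight $\mathbb P(F_t)\,\mathbb I[F_t(\sigma)=y']$. These weights sum to $1$.
- For $t=s,\dots,1$, take their current values as targets. Draw $F_t$ together with a separated solution, with weight $\mathbb P(F_t)/\mathbb EW$.

By (B4), the targets remain admissible and the marked histories have overlap $q_s+o(1)$. By Lemma B1, each outcome has $\mathbb Q$-probability at most a constant times the $\mathbb P_0$-probability of its data. Replicas 3 and 4 coincide with conditional probability $1/Z$. So (B1) gives
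$$\mathbb P\big(|R_{12}-q_s|\le\varepsilon,\ R_{34}=1\big)\ge c\,\mathbb E_{\mathbb Q}Z^{-2}\ge c\,(\mathbb E_{\mathbb Q}Z)^{-2}.$$

It remains to bound $\mathbb E_{\mathbb Q}Z$. By (B3) and the comparison with $\mathbb P_0$, histories that form an atypical tuple with the marked ones at some step contribute $o(1)$. For the other histories, all target distances are within $o(1)$ of $\{d_0,\dots,d_T\}$.

At each step, the next preimage of such a history is either far from all the marked preimages or near one of them. Lemma B1, with one more target, bounds the expected number of the first kind. Lemma B2 bounds that of the second kind. The normalization $\mathbb EW$ is bounded below. Each step therefore multiplies the expected number of histories by at most a constant. Thus $\mathbb E_{\mathbb Q}Z=O(1)$, which proves (4). ∎

### 5. Proof of Theorem 3

*(a)* Limits are taken as $n\to\infty$ and then $g\to\infty$. Consider admissible targets $y^1,\dots,y^m$ with all $\delta_{ab}>0$, and put $Z_a=|F^{-1}(y^a)|$. Let $\mathcal G$ be the event that every pair of distinct preimages of these targets is typical and far. By (B4), the members of a typical near pair have the same target. Hence $\mathbb P(\mathcal G^c)\to0$, by (B3) and Lemma B2.

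List $y^a$ with multiplicity $k_a$, put $r=\sum_ak_a\ge1$, and let $W$ count the separated solutions for this list. We claim that $\mathbb E[W\,\mathbb I_{\mathcal G^c}]\to0$.

On $\mathcal G^c$, append an offending pair $\sigma',\sigma''$ to each tuple $\boldsymbol\sigma$ counted by $W$. Atypical enlarged tuples contribute $o(1)$. In a typical one, $\sigma'$ and $\sigma''$ are near and distinct. There are two cases.

- If $\sigma'$ is far from every $\sigma^a$, apply Lemma B2 to the separated tuple $(\boldsymbol\sigma,\sigma')$.
- Otherwise, both $\sigma'$ and $\sigma''$ are near some $\sigma^a$, and one of them differs from it. Apply Lemma B2 to $\boldsymbol\sigma$.

Both contributions are $O(e^{-\kappa g})$, which proves the claim. Lemma B1 and (B3) now give
$$\mathbb E\Big[\mathbb I_{\mathcal G}\prod_aZ_a(Z_a-1)\cdots(Z_a-k_a+1)\Big]\to1 .$$
By the method of moments, the $Z_a$ converge to independent Poisson(1) variables. On $\mathcal G$, the preimages again form an admissible family with positive distances, given by (B4).

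By induction on the depth, the tree of preimages of $y$ converges under $\mathbb P_0$ to the Poisson(1) Galton-Watson tree. With probability tending to $1$, all histories that merge at time $s$ have overlap $q_s+o(1)$.

By (B1), passing to the true law multiplies the probability of each finite tree by its number of leaves. The limiting weights sum to $1$, because the tree is critical, so no mass is lost. The posterior is uniform on the leaves. This proves (a).

*(b)* We use the spine decomposition of the size-biased tree [18]. Mark a uniform leaf. Each of its ancestors has an independent Poisson(1) number of further children, and these start ordinary Galton-Watson trees.

Let $L_s$ be the number of leaves below the ancestor $s$ generations above the marked leaf. Then $(L_s)$ has independent increments, and $L_s$ has the size-biased law of generation $s$. Moreover,
$$\mathbb P(R^{\rm tree}_{12}\ge q_s)=\mathbb E[L_s/L_T].$$

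The Kolmogorov-Yaglom theorem in size-biased form [18], for offspring variance $1$, states that $L_s/s$ converges to a variable with Laplace transform $(1+\vartheta/2)^{-2}$. For $s/T\to u$, the pair $(L_s/T,\,(L_T-L_s)/T)$ therefore converges to independent variables $(A,B)$ with
$$\mathbb Ee^{-\vartheta A}=(1+u\vartheta/2)^{-2},\qquad\mathbb Ee^{-\vartheta B}=\frac{(1+u\vartheta/2)^2}{(1+\vartheta/2)^2}.$$
Consequently
$$\mathbb E\frac{L_s}{L_T}\to\int_0^\infty\mathbb E[Ae^{-\vartheta A}]\,\mathbb E[e^{-\vartheta B}]\,d\vartheta=\int_0^\infty\frac{2u\,dv}{(1+uv)(1+v)^2}=\frac{2u(1-u+u\ln u)}{(1-u)^2}.$$
The last integral has a positive derivative in $u$ and increases from $0$ to $1$. Since $d_s\to p/2$, we have $q_s=1-ps/T+o(1)$ uniformly in $s\le T$. This gives (5). ∎
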